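# Smaller PCA Coresets for the Average Query: Tight Bounds in Every $\ell_z$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for $k$-PCA is a weighted subset of $n$ points in $\mathbb R^d$ that approximates their sum of squared distances to every $k$-dimensional subspace (query), up to a factor of $1\pm\varepsilon$. The best known size is $O(\min\{k/\varepsilon^2,d^2\})$. Maalouf, Jubran, Tukan and Feldman proposed to bound only an $\ell_z$ average of the errors over the queries.

We determine how much this relaxation saves for PCA. Up to universal constants, and for every $k<d$ and $z\in[1,\infty]$, the optimal size is
$$\min\Big\{\frac{k\sqrt z}{\varepsilon},\ \ k^2+\frac{\sqrt{kz}}{\varepsilon},\ \ \frac{k\sqrt d}{\varepsilon},\ \ \frac{k}{\varepsilon^2},\ \ d^2\Big\}.$$
For the root mean squared error in high dimension, the size is $k/\varepsilon$ until it reaches $k^2$. It then stays of order $k^2$ while $\varepsilon$ drops by a factor of $\sqrt k$, and is $\sqrt k/\varepsilon$ from there on.

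We give a randomized construction that never reads the queries, and a deterministic one whose output is optimal for the average and the worst query simultaneously.

## 1 Introduction

The input is a set $P=\{a_1,\dots,a_n\}\subseteq\mathbb R^d$ with positive weights $w=(w_1,\dots,w_n)$. A *query* is an affine subspace $F\subseteq\mathbb R^d$ of dimension $k$, where $1\le k<d$. For $u\in\mathbb R^n$ let
$$\mathrm{cost}_u(F)=\sum_{i=1}^n u_i\,\mathrm{dist}^2(a_i,F),\qquad \mathrm{err}_u(F)=\frac{\mathrm{cost}_u(F)}{\mathrm{cost}_w(F)}-1 .$$
If $\mathrm{cost}_w(F)=0$ we set $\mathrm{err}_u(F)=0$. Minimizing $\mathrm{cost}_w$ is the $k$-PCA problem. Restricting to linear subspaces gives $k$-SVD, and $k=d-1$ gives least mean squares (LMS).

**Coreset.** An $\varepsilon$-coreset is a vector $u\ge0$ with $|\mathrm{err}_u(F)|\le\varepsilon$ for every $F$. Its size $\|u\|_0$ is the number of its non-zero entries. Known sizes are $O(k^2/\varepsilon^2)$ [FVR16, MJTF20], $O(d/\varepsilon^2)$ [BSS12] and $O(k/\varepsilon^2)$ [CEM+15, CNW16]. Carathéodory's theorem gives zero error with $O(d^2)$ points [MJF19]. Recent work on other powers of the distance also concerns the worst query [LMW26].

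**The average query.** In [MJTF20], the largest error over a finite set of queries is replaced by a norm of the vector of errors. That paper treats the $\ell_2$ norm, obtains samples of size $O(1/\varepsilon^2)$ for normalized losses, and leaves other norms open. Its PCA application, however, is a worst-case coreset. The follow-up [MEM+21] approximates the expected loss, a weaker requirement under which errors of different queries cancel. So it remained unclear whether averaging makes PCA coresets smaller.

**Sampling.** Independent importance sampling gains nothing here. Take $k+1$ orthonormal points, and let the queries be the coordinate hyperplanes of their span. If point $j$ is drawn with probability $\pi_j$, then $m$ draws give its hyperplane a relative error of variance $(1/\pi_j-1)/m$. The mean of this over $j$ is at least $k/m$, so $k/\varepsilon^2$ draws are needed.

## 2 Problem Statement: PCA for the Average Query

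Let $\nu$ be a distribution over the queries, for example the uniform distribution on a finite set $X$. For $z\in[1,\infty]$ define
$$\|\mathrm{err}_u\|_{z,\nu}=\big(\mathbb E_{F\sim\nu}|\mathrm{err}_u(F)|^z\big)^{1/z},$$
with the essential supremum for $z=\infty$. Let $\mathrm{size}(k,d,z,\varepsilon)$ be the least $m$ such that, for every $(P,w)$ in $\mathbb R^d$ and every $\nu$, some $u\ge0$ has $\|u\|_0\le m$ and $\|\mathrm{err}_u\|_{z,\nu}\le\varepsilon$.

**How large is $\mathrm{size}(k,d,z,\varepsilon)$, and how does it grow as $z$ moves from the average query to the worst one?**

## 3 Our contribution

Let $M(k,d,z,\varepsilon)$ be the minimum of five terms displayed in the abstract.

**Theorem 3.1.** There is a constant $\varepsilon_0>0$ such that for all $1\le k<d$, $z\in[1,\infty]$ and $\varepsilon\in(0,\varepsilon_0)$,
$$\mathrm{size}(k,d,z,\varepsilon)=\Theta\big(M(k,d,z,\varepsilon)\big).$$
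The hidden constants are universal. The lower bound holds even for linear subspaces, a finite list of queries, and coresets with negative weights.

For $z=2$ and large $d$ this reads
$$\mathrm{size}\asymp\begin{cases}k/\varepsilon,&\varepsilon\ge k^{-1},\\ k^2,&k^{-3/2}\le\varepsilon\le k^{-1},\\ \sqrt k/\varepsilon,&\varepsilon\le k^{-3/2}.\end{cases}$$
To our knowledge, no bound below $\min\{k/\varepsilon^2,d^2\}$ has been published for general inputs and any $z$; see Table 1. The theorem combines three results:

1. A randomized coreset, independent of $\nu$ and $z$, whose error on each query is sub-Gaussian; see Theorem 6.2.
2. A deterministic coreset with optimal error for $z=2$ and $z=\infty$ at once; see Theorem 6.3.
3. Matching lower bounds in all regimes; see Theorem 7.1.

**Applications.**

1. *One unknown query.* Suppose that a random coreset must have error at most $\varepsilon$ on each fixed query with probability $1-\delta$, where $\delta\le1/200$. The optimal size is $\Theta(M(k,d,\ln(1/\delta),\varepsilon))$.
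2. *A list of candidates.* For any $N\ge3$ queries, $O(M(k,d,\ln N,\varepsilon))$ points approximate all of them.
3. *LMS solvers.* For $k=d-1$ the optimal size is $\Theta(d\min\{\sqrt z/\varepsilon,\,1/\varepsilon^2,\,d\})$.

**Table 1: Subset coresets for $k$-SVD and $k$-PCA.** The symbol $\star$ marks this paper.

| Error | Size | Citation |
|---|---|---|
| worst query | $O(k^2/\varepsilon^2)$ | [FVR16, MJTF20] |
| worst query | $O(k/\varepsilon^2)$ | [CEM+15, CNW16] |
| none | $O(d^2)$ | [MJF19] |
| root mean squared | $\Theta(\min\{k/\varepsilon,\ k^2+\sqrt k/\varepsilon,\ d^2\})$ | $\star$ |
| worst query | $\Theta(\min\{k\sqrt d/\varepsilon,\ k/\varepsilon^2,\ d^2\})$ | $\star$ |

**Related work and techniques.** For graph Laplacians, preserving one fixed quadratic form is known to need only $1/\varepsilon$ dependence, up to logarithmic factors [ACK+16, CGP+18, LWZ25]. Those constructions use the structure of graphs. Sub-Gaussian vector balancing [BDGL18] and related discrepancy methods give small samples for kernels [DM21] and, with additive error, for covariance matrices [KL19]. The bound $O(\sqrt d/\varepsilon)$ of [KL19] is the closest relative of our third term. Vector balancing in convex order is studied in [Erc26].

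Our rounding procedure assembles known ideas. These are the projection of a Gaussian onto a convex set [Rot17], repeated reweighting by partial colorings [RR20], removal of the top singular directions [BJM23], and the Maurey–Pisier rotation argument [Pis86]. Splitting the input along its top singular vectors is standard [CEM+15, FVR16].

The main new points are two. First, outside one block of order $k+2$, every normalized PCA query has Frobenius norm $O(1/\sqrt k)$. That block can be preserved exactly with $O(k^2)$ points, which explains the plateau. Second, a single rigid sign matrix yields the lower bounds for all values of the four parameters.

## 4 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For matrices, $\langle A,B\rangle=\mathrm{tr}(A^TB)$, and $A\circ B$ is the entrywise product. The letters $c,C$ denote positive universal constants. Running times count arithmetic operations, and treat the SVD and projection onto a polytope as polynomial-time primitives.

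For random vectors, $Y\le_{\rm cx}Z$ means that $\mathbb E\Phi(Y)\le\mathbb E\Phi(Z)$ for every convex $\Phi$ of at most exponential growth. We use the standard bound $\mathbb E\|\Gamma\|\le\sqrt r+\sqrt\kappa$ for an $r\times\kappa$ standard Gaussian matrix $\Gamma$. The following result is used only in Theorem 6.3.

**Theorem 4.1 (Theorem 1.1 of [LWZ25]).** Let $A_1,\dots,A_p$ be symmetric $q\times q$ matrices with $\sum_i|A_i|\preceq I$, and let $V\subseteq\mathbb R^p$ be a subspace of dimension at least $4p/5$. In deterministic polynomial time one can find $y\in V\cap[-1,1]^p$ with $\Omega(p)$ entries in $\{\pm1\}$ and $\|\sum_iy_iA_i\|\le16\sqrt{q/p}$.

## 5 Vector Summarization with Gaussian Error

Frank–Wolfe summarizes a sum of vectors by $m$ of them, with an error of length $O(1/\sqrt m)$ after normalization [MJTF20]. We need the error to be spread out as well, so that its component in each fixed direction is $O(1/m)$.

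> **Algorithm 1:** Gauss-CoreSet$(w,v,\ell,m)$
>
> **Input:** Weights $w\ge0$, vectors $v_1,\dots,v_n$ in a Euclidean space $\mathcal H$, vectors $\ell_1,\dots,\ell_n\in\mathbb R^D$, and an integer $m\ge32(D+2)$.
>
> **Output:** A vector $u$ that satisfies Theorem 5.1.
>
> 1. $u:=w$.
> 2. While $s:=\|u\|_0$ is larger than $m$, perform Lines 3–7.
> 3. $I:=$ the $p=\lceil s/2\rceil$ indices in the support of $u$ with smallest $u_i\|v_i\|$.
> 4. $B:=$ the linear map $y\mapsto\sum_{i\in I}y_iu_iv_i$ on $\mathbb R^I$.
> 5. $V:=$ the space of $y\in\mathbb R^I$ that are orthogonal to the top $\lfloor p/16\rfloor$ right singular vectors of $B$ and satisfy $\sum y_i=0$, $\sum y_iu_i\|v_i\|=0$ and $\sum y_iu_i\ell_i=0$.
> 6. Draw a standard Gaussian $g\in V$, and let $y$ be the point of $V\cap[-1,1]^I$ closest to $16g$. Repeat until each of $+1$ and $-1$ occurs at least $p/8$ times in $y$.
> 7. $u_i:=(1+y_i)u_i$ for every $i\in I$.
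> 8. Return $u$.

**Theorem 5.1.** Let $T=\sum_iw_i\|v_i\|$, and let $G$ be a standard Gaussian vector in $\mathcal H$. Algorithm 1 runs in expected polynomial time, and its output satisfies:

1. $u\ge0$, $\|u\|_0\le m$ and $\mathbb Eu=w$;
2. $\sum_iu_i\ell_i=\sum_iw_i\ell_i$;
3. $\sum_i(u_i-w_i)v_i\le_{\rm cx}(384\pi T/m)\,G$.

## 6 Coresets for $k$-PCA

The next lemma turns each query into a linear functional on matrices. The *head block* of a matrix consists of its first $k+2$ rows and columns.

**Lemma 6.1.** Given $(P,w)$, we can compute in polynomial time vectors $b_1,\dots,b_n\in\mathbb R^{k+2+d}$, and for any query $F$ a symmetric matrix $Q_F=Q'_F+Q''_F$, such that:

1. $\mathrm{err}_u(F)=\langle E_u,Q_F\rangle$ for every $u$, where $E_u=\sum_i(u_i-w_i)b_ib_i^T$.
2. $\sum_iw_i\|b_i\|^2\le4k$ and $\sum_iw_i\beta_i\beta_i^T\preceq2I$, where $\beta_i$ consists of the first $k+2$ entries of $b_i$.
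3. $Q_F'$ vanishes outside the head block, and $\|Q'_F\|_*\le2$.
4. $\|Q''_F\|_F\le\sqrt{3/k}$, $\|Q_F\|_F\le\sqrt5$ and $\|Q_F\|_*\le6$.

We apply Algorithm 1 to $v_i=b_ib_i^T$. If $m\ge256k^2$ we take $\ell_i=\beta_i\beta_i^T$, and otherwise $D=0$. Define
$$\sigma(m)=\begin{cases}k/m,&m<256k^2,\\ \sqrt k/m,&m\ge256k^2.\end{cases}$$

**Theorem 6.2 (Randomized coreset).** For $m\ge64$, this construction returns $u\ge0$ with $\|u\|_0\le m$ such that:

1. $(\mathbb E|\mathrm{err}_u(F)|^z)^{1/z}\le C\sqrt z\,\sigma(m)$ for every query $F$ and every $z\in[1,\infty)$;
2. $\mathbb E\sup_F|\mathrm{err}_u(F)|\le Ck\sqrt d/m$.

**Theorem 6.3 (Deterministic coreset).** Let $\nu$ be a distribution on a finite set $X$ of queries, and let $m\ge Ck$. In deterministic polynomial time we can compute $u\ge0$ with $\|u\|_0\le m$,
$$\|\mathrm{err}_u\|_{2,\nu}\le C\sigma(m),\qquad\text{and}\qquad\sup_F|\mathrm{err}_u(F)|\le C\sqrt{k/m}.$$
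The supremum is over all queries, including those outside $X$.

**Running time.** All costs are determined by the second moments of the vectors $(1,a_i)$. The algorithm of [MJF19] preserves these exactly with $O(d^2)$ points, in $O(nd^2+\mathrm{poly}(d)\log n)$ time. After this step, the running time of both constructions is independent of $n$.

## 7 Lower Bound

**Theorem 7.1.** Let $1\le k<d$, $z\in[1,\infty)$ and $\varepsilon\in(0,1/300]$. There are a set $P\subseteq\mathbb R^d$ with unit weights and a distribution $\nu$ over linear $k$-dimensional subspaces such that every $u\in\mathbb R^n$ with $\|u\|_0\le c\,M(k,d,z,\varepsilon)$ satisfies
$$\Pr_{F\sim\nu}\big(|\mathrm{err}_u(F)|>\varepsilon\big)\ge e^{-z}/64 .$$

The hard inputs are signed complete bipartite graphs, with one point for each edge. The signs ensure that the few points kept by the coreset cannot compensate for the missing ones, whatever their weights.

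## 8 Conclusions and Future Work

Averaging over the queries does make PCA coresets smaller. For constant $z$ it saves a factor of $1/\varepsilon$ in high dimension, and a further factor of $\sqrt k$ at high accuracy. We did not optimize the constants or test the algorithms in practice. We leave open a deterministic polynomial-time construction for $2<z<\infty$, and whether one distribution over coresets attains all five terms simultaneously.

## References

- [ACK+16] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. ITCS 2016.
- [BDGL18] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC 2018.
- [BJM23] N. Bansal, H. Jiang, R. Meka. Resolving matrix Spencer conjecture up to poly-logarithmic rank. STOC 2023.
- [BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
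- [CEM+15] M. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. STOC 2015.
- [CGP+18] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS 2018.
- [CNW16] M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP 2016.
- [DM21] R. Dwivedi, L. Mackey. Kernel thinning. COLT 2021.
- [Erc26] E. Ercan. Vector balancing in convex order. arXiv:2609.38228.
- [FVR16] D. Feldman, M. Volkov, D. Rus. Dimensionality reduction of massive sparse datasets using coresets. NIPS 2016.
- [KL19] Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT 2019.
- [LMW26] H. Lin, V. Mirrokni, D. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047.
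- [LWZ25] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.
- [MEM+21] A. Maalouf, G. Eini, B. Mussay, D. Feldman, M. Osadchy. A unified approach to coreset learning. arXiv:2111.03044.
- [MJF19] A. Maalouf, I. Jubran, D. Feldman. Fast and accurate least-mean-squares solvers. NeurIPS 2019.
- [MJTF20] A. Maalouf, I. Jubran, M. Tukan, D. Feldman. Faster PAC learning and smaller coresets via smoothed analysis. arXiv:2006.05441.
- [MW00] M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. Ann. Statist., 2000.
- [Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
- [Rot17] T. Rothvoss. Constructive discrepancy minimization for convex sets. SIAM J. Comput., 2017.
- [RR20] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA 2020.

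## A Proof of Theorem 5.1

We first analyze Line 6.

**Lemma A.1.** Let $V\subseteq\{y\in\mathbb R^p:\sum y_i=0\}$ have dimension at least $7p/8$, and let $g$ be a standard Gaussian in $V$. Each trial of Line 6 succeeds with probability at least $1/2$. The accepted vector $y$ has a symmetric distribution, and $y\le_{\rm cx}16\pi g$.

**Proof.** Let $y(g)$ be the projection of $16g$ onto the polytope $V\cap[-1,1]^p$. This map is odd, Lipschitz and piecewise affine. Call $i$ *tight* if $|y_i(g)|=1$, and let $L(g)$ be the space of vectors in $V$ that vanish on the tight indices. This is the direction space of the smallest face containing $y(g)$. So almost everywhere the derivative of $y$ is $16\Pi_{L(g)}$, where $\Pi_L$ is the orthogonal projection onto $L$.

*Success probability.* Gaussian integration by parts, as in [MW00], gives
$$16\,\mathbb E\dim L(g)=\mathbb E\langle g,y(g)\rangle\le\mathbb E\|g\|_1\le p .$$
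There are at least $\dim V-\dim L(g)$ tight indices, so the expected number of other indices is at most $3p/16$. By Markov's inequality, with probability at least $1/2$ there are at least $5p/8$ tight indices. Since $\sum y_i=0$ and $|y_i|\le1$, each of $\pm1$ occurs at most $p/2$ times. Hence each occurs at least $p/8$ times.

*Convex order.* Let $g'$ be an independent copy of $g$, and put $g_\theta=g\sin\theta+g'\cos\theta$. For each $\theta$, the vector $g_\theta$ and its derivative $\dot g_\theta$ are independent standard Gaussians. Almost surely
$$y(g)-y(g')=\int_0^{\pi/2}16\,\Pi_{L(g_\theta)}\dot g_\theta\,d\theta .$$
For convex $\Phi$, three applications of Jensen's inequality give
$$\mathbb E\Phi(y(g))\le\mathbb E\Phi(y(g)-y(g'))\le\mathbb E\Phi(8\pi\Pi_{L(g)}g')\le\mathbb E\Phi(8\pi g'),$$
where the first uses $\mathbb Ey(g')=0$, the second averages over $\theta$, and the third adds the component of $g'$ orthogonal to $L(g)$.

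*Conditioning.* Success is invariant under $g\mapsto-g$, so the accepted $y$ is symmetric and has mean zero. Subtracting an affine function from $\Phi$, we may thus assume $\Phi\ge0=\Phi(0)$. Then
$$\mathbb E\Phi(y)\le2\,\mathbb E\Phi(y(g))\le2\,\mathbb E\Phi(8\pi g)\le\mathbb E\Phi(16\pi g),$$
where the last inequality holds by convexity. $\square$

**Proof of Theorem 5.1.** Line 5 keeps $\sum u_i\ell_i$ and $\sum u_i\|v_i\|=T$ unchanged. Hence $u_i\|v_i\|\le2T/s$ for $i\in I$, and $\|B\|_F^2\le p(2T/s)^2$. The square of singular value number $\lfloor p/16\rfloor+1$ is at most $16\|B\|_F^2/p$. Therefore
$$\|By\|\le\frac{8T}{s}\|y\|\qquad\text{for every }y\in V.\tag{1}$$
Since $p\ge16(D+2)$, the codimension of $V$ is at most $p/8$, and Lemma A.1 applies. Each round keeps $u\ge0$, preserves its expectation, and shrinks the support by a factor of at most $15/16$. This proves items 1 and 2 and the running time.

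Let $s_t$ be the support size at the start of round $t$, and let $\xi_t=By$ be the change in $\sum u_iv_i$ during that round. By (1), the covariance of $Bg$ is at most $(8T/s_t)^2I$. So, conditioned on the past,
$$\xi_t\le_{\rm cx}\sqrt{\alpha_t}\,G,\qquad \alpha_t=(128\pi T/s_t)^2 .$$
All the $s_t$ exceed $m$ and they decrease geometrically. Thus we always have
$$\sum_t\alpha_t\le\Big(\frac{128\pi T}{m}\Big)^2\sum_{j\ge0}\Big(\frac{15}{16}\Big)^{2j}\le\alpha:=\Big(\frac{384\pi T}{m}\Big)^2 .$$
Define $\Psi(x,a)=\mathbb E\Phi(x+\sqrt a\,G)$, which is convex in $x$. The conditional bound on $\xi_t$ shows that
$$\Psi\Big(\sum_{j<t}\xi_j,\ \alpha-\sum_{j<t}\alpha_j\Big)$$
is a supermartingale with a bounded number of steps. It starts at $\mathbb E\Phi(\sqrt\alpha\,G)$. By Jensen's inequality its final value is at least $\Phi(\sum_t\xi_t)$. This proves item 3. $\square$

## B Proof of Lemma 6.1

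By scaling the weights and translating the points, we may assume $\sum w_i=1$ and $\sum w_ia_i=0$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=\sum w_ia_ia_i^T$, with orthonormal eigenvectors $f_1,\dots,f_d$. Put $\tau=\sum_{j>k}\lambda_j$, and let $t_i$ be the component of $a_i$ orthogonal to $f_1,\dots,f_k$. With the convention $0/0=0$, define
$$h_i=\Big(1,\frac{\langle a_i,f_1\rangle}{\sqrt{\lambda_1}},\dots,\frac{\langle a_i,f_k\rangle}{\sqrt{\lambda_k}}\Big),\qquad b_i=\Big(h_i,\ \frac{\|t_i\|}{\sqrt\tau},\ \frac{\sqrt k\,t_i}{\sqrt\tau}\Big).$$
We have $\sum w_ih_ih_i^T\preceq I$ and $\sum w_i\|t_i\|^2=\tau$. Hence $\sum w_i\|b_i\|^2\le2k+2\le4k$. The matrix $\sum w_i\beta_i\beta_i^T$ is positive semidefinite with two diagonal blocks of norm at most $1$, so its norm is at most $2$. This proves item 2.

Let $F$ pass through a point $x$, and let $\Pi$ be the orthogonal projection onto its direction space. Define the $d\times(k+1)$ matrix
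$$R=(I-\Pi)\big[-x,\ \sqrt{\lambda_1}f_1,\ \dots,\ \sqrt{\lambda_k}f_k\big].$$
Then $(I-\Pi)(a_i-x)=Rh_i+(I-\Pi)t_i$. Since $\Pi R=0$,
$$\mathrm{dist}^2(a_i,F)=\|Rh_i\|^2+\|t_i\|^2+2t_i^TRh_i-t_i^T\Pi t_i.\tag{2}$$
The total cost is
$$\gamma:=\mathrm{cost}_w(F)=\|(I-\Pi)x\|^2+\sum_{j=1}^d\lambda_j\|(I-\Pi)f_j\|^2 .$$
So $\gamma\ge\|R\|_F^2$. Also $\gamma\ge\tau$, because $\Pi$ has rank $k$. If $\gamma=0$, take $Q'_F=Q''_F=0$. Otherwise let
$$Q'_F=\frac1\gamma\begin{pmatrix}R^TR&0&0\\0&\tau&0\\0&0&0\end{pmatrix},\qquad Q''_F=\frac1\gamma\begin{pmatrix}0&0&\sqrt{\tau/k}\,R^T\\0&0&0\\\sqrt{\tau/k}\,R&0&-(\tau/k)\Pi\end{pmatrix}.$$
By (2), $b_i^TQ_Fb_i=\mathrm{dist}^2(a_i,F)/\gamma$, which gives item 1. Next,
$$\|Q'_F\|_*=\frac{\|R\|_F^2+\tau}{\gamma}\le2,\qquad\|Q''_F\|_F^2=\frac{2\tau\|R\|_F^2+\tau^2}{k\gamma^2}\le\frac3k .$$
The two matrices have disjoint supports and $\|Q_F'\|_F^2\le2$, so $\|Q_F\|_F^2\le5$. Finally, $Q''_F$ has rank at most $2(k+1)+k\le5k$, so $\|Q''_F\|_*\le\sqrt{15}<4$. $\square$

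## C Proof of Theorem 6.2

Here $\mathcal H$ is the space of symmetric matrices of order $k+2+d\le3d$, and $T\le4k$. If $m\ge256k^2$ then $D=(k+2)(k+3)/2$, and $32(D+2)\le256k^2$. So Theorem 5.1 applies in both cases and gives $E_u\le_{\rm cx}(Ck/m)G$.

If $m\ge256k^2$, the head block of $E_u$ vanishes, and we put $Q^\circ_F=Q''_F$. Otherwise put $Q^\circ_F=Q_F$. By Lemma 6.1, in both cases
$$\mathrm{err}_u(F)=\langle E_u,Q^\circ_F\rangle,\qquad\|Q^\circ_F\|_F\le\theta:=\frac{\sqrt5\,m\,\sigma(m)}{k}.\tag{3}$$
Take $\Phi(E)=|\langle E,Q^\circ_F\rangle|^z$. A standard normal variable has $L_z$ norm at most $\sqrt z$, which gives item 1.

For item 2, we have $\sup_F|\mathrm{err}_u(F)|\le6\|E_u\|$. Take $\Phi(E)=\|E\|$. The matrix $G$ is distributed as $(\Gamma+\Gamma^T)/2$ for a square standard Gaussian $\Gamma$, so $\mathbb E\|G\|\le2\sqrt{3d}$. $\square$

## D Proof of Theorem 6.3

We use the construction of Theorem 6.2 and replace only Line 6. We maintain the invariant $\sum u_i\beta_i\beta_i^T\preceq3I$.

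Consider the map from $V$ to $\mathbb R^X$ given by
$$B_\nu y=\big(\sqrt{\nu(F)}\,\langle By,Q^\circ_F\rangle\big)_{F\in X}.$$
By (1) and (3), its row $F$ has norm at most $\sqrt{\nu(F)}\cdot8T\theta/s$. Hence $\|B_\nu\|_F\le8T\theta/s$.

Let $V'\subseteq V$ be the orthogonal complement of the top $\lfloor p/16\rfloor$ right singular vectors of $B_\nu$. Then $\dim V'\ge13p/16>4p/5$, and $B_\nu$ has norm at most $32T\theta/(s\sqrt p)$ on $V'$.

Apply Theorem 4.1 to $V'$ and the matrices $u_i\beta_i\beta_i^T/3$, $i\in I$. Negate its output $y$ if needed, so that $\Omega(p)$ entries equal $-1$. Since $\|y\|\le\sqrt p$,
$$\|B_\nu y\|\le\frac{32T\theta}{s},\qquad\|By\|_F\le\frac{8T}{\sqrt s},\qquad\Big\|\sum_{i\in I}y_iu_i\beta_i\beta_i^T\Big\|\le48\sqrt{\frac{k+2}{p}} .$$
The support shrinks by a constant factor in each round, and $s>m$ throughout. Summing these bounds over the rounds up to any point gives
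$$\|\mathrm{err}_u\|_{2,\nu}=O(\sigma(m)),\qquad\|E_u\|_F=O(k/\sqrt m),\qquad\|E_u^{\rm head}\|=O(\sqrt{k/m}),$$
where $E_u^{\rm head}$ is the head block. For $m\ge Ck$ the last quantity is at most $1$, so the invariant is maintained. By Lemma 6.1, every query satisfies
$$|\mathrm{err}_u(F)|\le2\|E_u^{\rm head}\|+\sqrt{3/k}\,\|E_u\|_F=O(\sqrt{k/m}).\qquad\square$$

## E Proof of Theorem 7.1

Let $\delta_0=1/2000$. We first build the sign matrix, then a random test that detects missing entries, and then two hard inputs.

**Lemma E.1.** For all integers $r\ge\kappa\ge1$ there is $H\in\{\pm1\}^{r\times\kappa}$ with the following property. For every set $S$ of at most $\delta_0r\kappa$ entries, some $Y\in[-1,1]^{r\times\kappa}$ vanishes on $S$ and satisfies $\|Y\|\le6\sqrt r$ and $\langle H,Y\rangle\ge r\kappa/8$.

**Proof.** Let $N=r\kappa$ and choose $H$ uniformly at random. Fix $S$. Let $\varphi(H)\ge0$ be the maximum of $\langle H,Y\rangle$ over all $Y\in[-1,1]^{r\times\kappa}$ that vanish on $S$ and have $\|Y\|\le6\sqrt r$.

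Let $H^S$ be $H$ with the entries in $S$ set to zero. It is distributed as $\sqrt{\pi/2}$ times the conditional expectation of a Gaussian matrix given its signs outside $S$. So $\mathbb E\|H^S\|\le3\sqrt r$. With probability at least $1/2$ we may therefore take $Y=H^S$, and hence $\mathbb E\varphi\ge N/4$.

Changing one sign changes $\varphi$ by at most $2$. McDiarmid's inequality gives $\Pr(\varphi<N/8)\le e^{-N/128}$. There are at most $e^{N\delta_0\ln(e/\delta_0)}\le e^{N/200}$ sets $S$, and a union bound completes the proof. $\square$

Let $\Gamma$ be an $r\times\kappa$ standard Gaussian matrix. Define $Z=\Gamma/(14\sqrt r)$ if $\|\Gamma\|\le14\sqrt r$, and $Z=0$ otherwise. Thus $\|Z\|\le1$.

**Lemma E.2.** Let $H$ be as in Lemma E.1, and let $\Delta\in\mathbb R^{r\times\kappa}$ equal $-1$ outside a set $S$ of at most $\delta_0r\kappa$ entries. Then for every $z\in[1,\infty)$,
$$\Pr\Big(|\langle\Delta\circ H,Z\rangle|\ge\tfrac1{112}\sqrt{\kappa\min\{z,r\kappa\}}\Big)\ge\frac{e^{-z}}{16}.$$

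**Proof.** Take $Y$ from Lemma E.1, and let $N=r\kappa$ and $t=\sqrt{\min\{z,N\}/N}\le1$. Define
$$\mathcal B=\{A:\ \|A\|\le14\sqrt r,\ \ |\langle\Delta\circ H,A\rangle|\ge tN/8\}.$$
Since $Y$ vanishes on $S$, the normal variable $\langle\Delta\circ H,\Gamma+tY\rangle$ has mean $-t\langle H,Y\rangle\le-tN/8$. It is at most its mean with probability at least $1/2$. By Markov's inequality, $\|\Gamma\|\le8\sqrt r$ with probability at least $3/4$. Hence $\Pr(\Gamma+tY\in\mathcal B)\ge1/4$.

The density of $\Gamma+tY$ with respect to $\Gamma$ has second moment $e^{t^2\|Y\|_F^2}\le e^z$. By Cauchy–Schwarz, $\Pr(\Gamma\in\mathcal B)\ge e^{-z}/16$. On this event $|\langle\Delta\circ H,Z\rangle|\ge tN/(112\sqrt r)$, which is the claimed bound. $\square$

Both inputs below consist of *groups* of $r\kappa$ points, indexed by the entries of $H$. The query is built from a uniformly random group, the matrix $Z$, and a uniformly random sign $\pm$, all independent.

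Suppose that $\|u\|_0\le\delta_0n/2$. Then at least half of the groups contain at most $\delta_0r\kappa$ non-zero weights. Let $\Delta$ be the restriction of $u-\mathbf 1$ to the chosen group. By Lemma E.2, with probability at least $e^{-z}/32$,
$$|\langle\Delta\circ H,Z\rangle|\ge\tfrac1{112}\sqrt{\kappa\min\{z,r\kappa\}}.\tag{4}$$
We show that (4) forces an error larger than $\varepsilon$ for at least one of the two signs. This gives the probability $e^{-z}/64$.

**Claim E.3.** Theorem 7.1 holds with $M$ replaced by $M_1=k\min\{\sqrt z/\varepsilon,\ 1/\varepsilon^2,\ k\}$.

**Proof.** Let $\kappa=1$ and
$$r=\Big\lfloor\min\Big\{\frac{k+1}2,\ \frac{\sqrt z}{300\varepsilon},\ \frac1{(300\varepsilon)^2}\Big\}\Big\rfloor\ge1 .$$
In $\mathbb R^{k+1}\subseteq\mathbb R^d$, choose $\lfloor(k+1)/(2r)\rfloor$ disjoint blocks of $2r$ coordinate vectors. A block $e_1,\dots,e_r,e'_1,\dots,e'_r$ carries the $r^2$ points $e_i+H_ie'_j$. A group is specified by a block and an index $j$. In total $n\ge(k+1)r/4=\Omega(M_1)$.

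For the chosen group, put $x_\pm=\sum_iZ_ie_i\pm e'_j$, and let $F_\pm$ be the orthogonal complement of $x_\pm$ in $\mathbb R^{k+1}$. Then $\mathrm{dist}^2(a,F_\pm)=\langle a,x_\pm\rangle^2/\|x_\pm\|^2$ for $a\in P$. We have
$$\sum_{a\in P}\langle a,x_\pm\rangle^2\le2r\|Z\|^2+2r\le4r,$$
$$\sum_{a\in P}(u_a-1)\big(\langle a,x_+\rangle^2-\langle a,x_-\rangle^2\big)=4\langle\Delta\circ H,Z\rangle .$$
So one of the signs has $|\mathrm{err}_u(F_\pm)|\ge|\langle\Delta\circ H,Z\rangle|/(2r)$. Under (4), this is at least
$$\frac1{224}\min\Big\{\frac{\sqrt z}r,\frac1{\sqrt r}\Big\}\ge\frac{300}{224}\,\varepsilon>\varepsilon.\qquad\square$$

**Claim E.4.** Let $M_2=\min\{\sqrt{kz}/\varepsilon,\ k\sqrt d/\varepsilon,\ k/\varepsilon^2,\ d^2\}$ and $N=10^{-6}M_2$. If $N\ge k^2$, then Theorem 7.1 holds with $M$ replaced by $M_2$.

**Proof.** Note that $k^2\le N\le10^{-6}d^2$. Let
$$\kappa=k,\qquad r=\lfloor\min\{d/2,\ N/k\}\rfloor\ge k,\qquad q=\lfloor N/(rk)\rfloor\ge1 .$$
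Then $rk\ge\min\{kd/4,\ N/2\}$ and $qk\le N/r\le\max\{4N/d,\ 2k\}\le d/2$. So $\mathbb R^d$ contains orthonormal vectors $e_i$ for $i\le r$, and $e'_{lj}$ for $l\le q$ and $j\le k$. Group $l$ consists of the points $e_i+H_{ij}e'_{lj}$. In total $n=rkq\in[N/2,N]$, and every linear subspace has cost at most $2n$.

Since $\|Z\|\le1$, we can write its thin SVD as $Z=U\sin(2\Theta)W^T$ with $\Theta$ diagonal. For the chosen group $l$, let $F_\pm$ be spanned by the $k$ orthonormal columns of
$$\begin{pmatrix}U\cos\Theta\\ \pm W\sin\Theta\end{pmatrix},$$
written in the coordinates $(e_i)_i$ and $(e'_{lj})_j$. The projections onto $F_+$ and $F_-$ have the same diagonal blocks, and their off-diagonal blocks are $\pm Z/2$. So only the points of group $l$ distinguish the two queries, and
$$\sum_{a\in P}(u_a-1)\big(\mathrm{dist}^2(a,F_+)-\mathrm{dist}^2(a,F_-)\big)=-2\langle\Delta\circ H,Z\rangle .$$
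One of the signs therefore has $|\mathrm{err}_u(F_\pm)|\ge|\langle\Delta\circ H,Z\rangle|/(2n)$. Under (4), this is at least
$$\frac{\sqrt{k\min\{z,rk\}}}{224N}\ge\frac1{224}\min\Big\{\frac{\sqrt{kz}}N,\ \frac{k\sqrt d}{2N},\ \sqrt{\frac k{2N}}\Big\}\ge\frac{700}{224}\,\varepsilon>\varepsilon.\qquad\square$$

**Proof of Theorem 7.1.** We first check that $M\le M_1+M_2$. If $M_1\ne k^2$, then $M_1$ is one of the terms of $M$. If $M_2\ne\sqrt{kz}/\varepsilon$, then $M_2$ is one of them. In the remaining case, $M_1+M_2$ is the second term of $M$.

If $M_2\ge10^6k^2$, use whichever of the two claims gives the larger bound. Otherwise $M_2\le10^6M_1$, because $M_2$ is also at most $k\sqrt z/\varepsilon$ and at most $k/\varepsilon^2$. Then Claim E.3 suffices. $\square$

## F Proof of Theorem 3.1 and the Applications

**Upper bound.** For finite $z$, Theorem 6.2(1) and Fubini's theorem give
$$\mathbb E\|\mathrm{err}_u\|_{z,\nu}^z\le(C\sqrt z\,\sigma(m))^z .$$
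Choosing $m=O(k\sqrt z/\varepsilon)$ or $m=256k^2+O(\sqrt{kz}/\varepsilon)$ yields the first two terms. The other three terms hold for the worst query. They follow from Theorem 6.2(2), from Theorem 6.3 with an arbitrary finite $\nu$, and from Carathéodory's theorem applied to the matrices $(1,a_i)(1,a_i)^T$.

**Lower bound.** The value of $M$ is constant for $z\ge kd$, and $\|\cdot\|_{z,\nu}$ is non-decreasing in $z$. So we may assume $z\le kd$. Apply Theorem 7.1 with $128e\varepsilon$ in place of $\varepsilon$, which changes $M$ by at most a constant factor. Every $u$ of size at most $cM$ then has
$$\|\mathrm{err}_u\|_{z,\nu}>128e\varepsilon\,(e^{-z}/64)^{1/z}\ge2\varepsilon .$$

It remains to make the query set finite. The errors $\mathrm{err}_u(F)$ are uniformly bounded linear functionals of $u-w$, so $\|\mathrm{err}_u\|_{z,\nu}$ is a seminorm on $\mathbb R^n$. Modulo its kernel, its unit sphere is compact, and the law of large numbers holds uniformly on that sphere. Hence the uniform distribution on a long enough sample from $\nu$ preserves the seminorm up to a factor of $2$. $\square$

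**Applications.** For the first application, none of the five upper bounds needs to know the queries, and Markov's inequality with $z=\ln(1/\delta)$ gives the failure probability. Conversely, apply Theorem 7.1 with $z=\ln(1/(65\delta))\ge1$. Every small coreset fails on a set of queries of measure larger than $\delta$. So for any distribution over such coresets, some fixed query fails with probability larger than $\delta$.

The second application holds because the maximum of $N$ numbers is at most $e$ times their normalized $\ell_{\ln N}$ norm. The third follows by substituting $k=d-1$ and using $\sqrt d/\varepsilon\ge\min\{d,1/\varepsilon^2\}$. $\square$
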